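\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Str}{\operatorname{Str}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\e}{{\rm e}}

\begin{document}

\title{A critical coupling for superbosonization\\ of the quartic unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The function of a supermatrix which enters the superbosonization formula is not
unique. We ask whether it can be chosen, together with the contour, so that the
integral has no exponential cancellations. We treat the mean characteristic
polynomial of the unitary ensemble with potential
$(1-3\gamma)x^2/2+\gamma x^4/4$, $0<\gamma\leqslant1$, with one function for all
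energies in the spectrum. Such a choice exists if and only if
$\gamma\leqslant\gamma_c$, where $\gamma_c\approx0.180$ solves an explicit
equation. The potential remains uniformly convex for all $\gamma<1/3$. For
$\gamma\leqslant1/3$ and supermatrices of any size with a nonempty fermionic
block, the same threshold decides whether the function can have the $R$-transform
asymptotics proposed by Mandt and Zirnbauer, in the local $L^1$ sense on diagonal
matrices with entries in the region enclosed by the saddle points.
\end{abstract}

\section{Introduction}

This note describes a limitation of superbosonization as a tool for non-Gaussian
random matrix ensembles. The formula of Sommers \cite{Sommers} and of Littelmann,
Sommers and Zirnbauer \cite{LSZ}, see also \cite{BEKYZ,KSG,AS}, turns an integral
over $N$-dimensional supervectors into the integral of a function $F(Q)$ over
supermatrices of fixed size. The hope expressed in \cite{Sommers} is that the new
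integral can be evaluated at large $N$ by the saddle-point method. It is also
remarked there that $F$ is not unique. This has no effect on the value of the
integral, but two choices of $F$ can differ by an exponentially large factor on
the domain of integration. So one has to ask whether a good choice exists.

Particular choices are given by the projection formula, see \cite{KKG}. The
closest work is that of Mandt and Zirnbauer \cite{MZ}. They argued that for
analytic, uniformly convex potentials $N^{-1}\ln F$ tends to the supertrace of
the integrated $R$-transform, and they based a saddle-point analysis on this. The
rigorous results of this type which I know concern commuting vectors \cite{GM},
or the finite free $R$-transform, which corresponds to one anticommuting vector,
as a power series or at real arguments \cite{Marcus,AF}. The saddle points for
energies inside the spectrum are neither small nor real. Lower bounds on
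cancellations which hold for all contours are known for some fixed integrands
\cite{LY}, but in our problem the integrand varies too.

I answer the question for the even quartic unitary ensemble with connected
spectrum. For the mean characteristic polynomial a good $F$ exists up to a
critical coupling. Beyond it every $F$ leads, at some energy, to exponential
cancellations on every contour. The critical coupling lies well inside the convex
regime, at a point where the density of states shows nothing special. In the
convex regime it is also the exact limit of validity of the Mandt--Zirnbauer
asymptotics, in the sense of Theorem~\ref{thm2} below.

\section{The critical coupling}

Let $H$ be an $N\times N$ Hermitian matrix with probability density proportional
to $\e^{-N\Tr V(H)}$, where
\begin{equation}
V(x)=\tfrac12(1-3\gamma)x^2+\tfrac14\gamma x^4,\qquad 0<\gamma\leqslant1 .
\end{equation}
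Up to a rescaling of $H$ these are all the even quartic potentials whose limiting
spectrum is an interval \cite{BIPZ}. The limiting density and its logarithmic
potential are
\begin{equation}
\rho(x)=\frac{1-\gamma+\gamma x^2}{2\pi}\sqrt{4-x^2},\qquad
U(z)=\int_{-2}^2\ln|z-x|\,\rho(x)\,dx .
\end{equation}

Let $\Psi=(\zeta,\Phi)$ consist of $p$ anticommuting and $q$ commuting vectors of
dimension $N$. For a supermatrix $Q$ with Fermi-Fermi block $A$ and Bose-Bose
block $B$ put $\Str Q=\Tr B-\Tr A$. As in \cite{MZ}, a \emph{lift} is an entire
function $F(Q)$ with
\begin{equation}\label{lift}
F(\Psi^\dagger\Psi)=\big\langle\exp(N\Tr H\Psi\Psi^\dagger)\big\rangle .
\end{equation}
The superbosonization formula expresses averaged ratios of characteristic
polynomials as integrals of $F(Q)$, a power of ${\rm S}\det Q$, and an
exponential which contains the energies. The lift describes the ensemble and does
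not depend on the energies.

Take first $p=1$, $q=0$. Then $Q=a$ is a number, and (\ref{lift}) fixes the
Taylor coefficients of $F$ up to order $N$ and no others. The formula reads
\begin{equation}\label{bos}
\langle\det(E-H)\rangle=\frac1{2\pi i}\oint_C f(a)\,\e^{NEa}\,da,\qquad
f(a)=\frac{N!}{N^N}\,\frac{F(a)}{a^{N+1}} .
\end{equation}
In \cite{Sommers} $C$ is the unit circle. Here a \emph{contour} is any piecewise
smooth Jordan curve around $0$. On $[-2,2]$ the left side of (\ref{bos})
oscillates with amplitude $\e^{N(U(E)+o(1))}$. We compare this amplitude with the
integral of the modulus,
\begin{equation}
T(F,C,E)=\frac1{2\pi}\oint_C\big|f(a)\,\e^{NEa}\big|\,|da| .
\end{equation}
If (\ref{bos}) is to be evaluated from the maxima of the integrand on a contour
of steepest descent, the two should agree up to a factor $\e^{o(N)}$.

To describe the saddle points put
\begin{equation}\label{xg}
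x(u)=u+\frac1u,\qquad g(u)=u+\gamma u^3,\qquad
\Theta(u)=-1-\frac{1+3\gamma}2u^2-\frac{3\gamma}4u^4 .
\end{equation}
For $|u|<1$ the Stieltjes transform of $\rho$ at $x(u)$ is $g(u)$. Let
$\gamma\leqslant1/3$, so that $V$ is convex. Then $g$ is injective on the closed
unit disc, and we call $\Omega$ the image of the open disc:
\begin{equation}
\Omega=\big\{\tfrac12V'(E)+i\eta:\ |E|<2,\ |\eta|<\pi\rho(E)\big\} .
\end{equation}
The saddle points expected at energy $E$ are the two boundary points
$\frac12V'(E)\pm i\pi\rho(E)$. In the Gaussian case $\gamma=0$ the curve
$\partial\Omega$ is the unit circle. The $R$-transform, $R(a)=x(v)-1/a$ for
$a=g(v)$, is holomorphic in $\Omega$, and so is $\Gamma(a)=\int_0^aR$.

For $|y|\leqslant1$ let $s=s(y)$ be the positive root of $s^2+sy+y^2=1/\gamma$,
so that $g(is)=g(iy)$. Define
\begin{equation}\label{delta}
D(y)=\Theta(is)-\ln s-\Theta(iy),\qquad
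\delta(\gamma)=\max_{|y|\leqslant1}D(y) .
\end{equation}
We check below that $\delta$ increases on $(0,1/3]$ and has exactly one zero
$\gamma_c$.

\begin{theorem}\label{thm1}
Let $p=1$ and $q=0$.

{\rm(a)} For $0<\gamma<1/3$, with the infimum taken over all lifts,
\begin{equation}\label{rate}
\lim_{N\to\infty}\frac1N\ln\ \inf_F\ \max_{|E|\leqslant2}\
\e^{-NU(E)}\,T(F,\partial\Omega,E)=\max\{\delta(\gamma),0\} .
\end{equation}
In particular the limit is zero for $\gamma\leqslant\gamma_c$.

{\rm(b)} For $\gamma_c<\gamma\leqslant1$ there is $\kappa>0$ with the following
property. For all large $N$ and every lift $F$ there is an energy $E\in[-2,2]$
such that
\begin{equation}\label{lower}
T(F,C,E)\geqslant\e^{N(U(E)+\kappa)}\qquad\mbox{for every contour }C .
\end{equation}
\end{theorem}

Thus above $\gamma_c$ it does not help to let the contour depend on $N$, $F$ and
$E$. For the full supermatrix we have the following result on the asymptotic
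formula (1.9) of \cite{MZ}.

\begin{theorem}\label{thm2}
Let $0<\gamma\leqslant1/3$, $p\geqslant1$ and $q\geqslant0$, and write
$Q=\diag(a_1,\dots,a_p;b_1,\dots,b_q)$. There are lifts $F_N$ with
\begin{equation}\label{MZ}
\frac1N\ln|F_N(Q)|\longrightarrow\re\Str\Gamma(Q)\qquad
\mbox{in }L^1_{\rm loc}(\Omega^{p+q})
\end{equation}
if and only if $\gamma\leqslant\gamma_c$.
\end{theorem}

The constant $\delta$ is easiest to discuss in the variable $\tau=y/s$. With
$w=1+\tau+\tau^2$ one has $s^2=1/(\gamma w)$ and
\begin{equation}\label{tau}
D=\frac12\ln(\gamma w)+\frac{3(1-\tau^2)}{2w}
-\frac{(1+\tau)(1-\tau)^3}{4\gamma w^2},
\qquad |\tau|\leqslant1,\quad\tau^2\leqslant\gamma w .
\end{equation}
This expression increases strictly with $\gamma$, and the range of $\tau$ grows
too. So the continuous function $\delta$ is strictly increasing, and it tends to
$-\infty$ as $\gamma\to0$. For $\gamma=1/4$, that is for the uniformly convex
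potential $x^2/8+x^4/16$, the choice $\tau=1/3$ gives
\[
\delta(\tfrac14)\geqslant\tfrac12\ln\tfrac{13}{36}+\tfrac{124}{169}>0.22 .
\]
Hence there is exactly one zero, and $\gamma_c<1/4$. Numerically
$\gamma_c\approx0.180$, with the maximum at $\tau\approx0.40$.

The failure is not caused by a singularity of $R$, which for $\gamma<1/3$ is
holomorphic in a neighbourhood of $\overline\Omega$. It comes from the second
solution $u=is$ of $g(u)=g(iy)$. Its contribution is exponentially small relative
to that of $u=iy$. But the freedom in $F$ starts only at order $a^{N+1}$, and it
can remove this contribution only if the relative size is at most $|y|^N$. This
is the condition $D(y)\leqslant0$.

The results concern unitary symmetry only, and I have not determined the best
$\kappa$ in (\ref{lower}). Theorem~\ref{thm2} is a statement about the integrand;
the integration over $Q$ is not carried out. It does not contradict the formula
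of \cite{MZ} read as a formal power series.

\section{Proof}

We begin with one anticommuting vector. We compute certain integrals of $f$ which
are the same for all lifts, and we show that they control the size of the best
lift. This is the duality familiar from the Carath\'eodory--Fej\'er problem. Then
we pass to arbitrary contours, and last to the full supermatrix. The notation
$X\lesssim\e^{N\psi}$ means $|X|\leqslant\e^{N(\psi+o(1))}$, uniformly on compact
subsets of the set in question.

\paragraph{Orthogonal polynomials.}
Put $\ell=1-3\gamma/2$, $\widetilde U=\re V-\ell-U$ and
\[
G(u)=-\ln u+\tfrac12(1-\gamma)u^2+\tfrac14\gamma u^4 .
\]
One checks that $G'=g\,x'$ and $G(u)+G(1/u)=V(x(u))-\ell$. Hence $\re G(u)$
equals $U(x(u))$ for $|u|\leqslant1$ and $\widetilde U(x(u))$ for
$|u|\geqslant1$. On the real axis $\widetilde U\geqslant U$, and on $[-2,2]$ both
equal $(V-\ell)/2$. The \emph{heights}
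\begin{equation}
h_a(z)=U(z)-\re(az),\qquad\widetilde h_a(z)=\widetilde U(z)-\re(az)
\end{equation}
are therefore the two halves of one harmonic function $\re(G(u)-a\,x(u))$ of $u$.
Every solution of $g(u)=a$ is a critical point of this function, of height
$\re\varphi(u)$, where
\begin{equation}
\varphi(u)=G(u)-x(u)g(u)=\Theta(u)-\ln u .
\end{equation}

Let $\pi_n$ be the monic orthogonal polynomials for the weight $\e^{-NV}$ and
$\nu_n$ their squared norms. By Heine's formula the left side of (\ref{bos}) is
$\pi_N(E)$. Throughout, $n-N$ is a fixed integer. I use three standard facts
\cite{ST,DKMVZ}. The zeros of $\pi_n$ lie in $[-2-o(1),2+o(1)]$ and have limiting
density $\rho$. The norms satisfy $N^{-1}\ln\nu_n\to-\ell$. The recurrence
coefficients $\nu_n/\nu_{n-1}$ are bounded. It follows that
$\pi_n\lesssim\e^{NU}$ in $\mathbb C$, and that $N^{-1}\ln|\pi_n|\to U$ locally
uniformly off $[-2,2]$.

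For $\pm\im z>0$ define
\begin{equation}\label{W}
W_\pm(z)=\pm\frac{\e^{NV(z)}}{2\pi i}\int_{\mathbb R}
\frac{\pi_n(t)\,\e^{-NV(t)}}{t-z}\,dt
=\pm\frac{\nu_n\,\e^{NV(z)}}{2\pi i\,\pi_n(z)}\int_{\mathbb R}
\frac{\pi_n(t)^2\e^{-NV(t)}}{\nu_n\,(t-z)}\,dt .
\end{equation}
The second form follows from orthogonality. Shifting the line of integration in
the first form shows that $W_\pm$ are entire, that they are at most $\e^{O(N)}$
on compact sets, and that
\begin{equation}\label{split}
W_++W_-=\pi_n .
\end{equation}
The last integral in (\ref{W}) is the Stieltjes transform of a probability
measure with bounded second moment. Its modulus is thus bounded above and below
on compact sets off the real axis. Hence $N^{-1}\ln|W_\pm|\to\widetilde U$
locally uniformly for $\pm\im z>0$.

The bound $W_\pm\lesssim\e^{N\widetilde U}$ holds even in the closed half plane.
Indeed, off the real axis $W_+\lesssim\e^{N\psi}$ by (\ref{split}), where
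$\psi=\widetilde U$ above the axis and $\psi=\max\{U,\widetilde U\}$ below it.
This $\psi$ is continuous in $\mathbb C$, so the sub-mean value inequality for
$N^{-1}\ln|W_+|$ on small discs extends the bound to the axis. The same applies
to $W_-$.

We shall integrate $\pi_n(z)\e^{-Nza}$, with height $h_a$, and
$W_\pm(z)\e^{-Nza}$, with height $\widetilde h_a$, for $a$ near a point $a_0$.
The paths do not depend on $N$, and for $W_\pm$ they stay in the corresponding
closed half plane. Their infinite ends are rays, in the direction $\bar a_0$ for
$\pi_n$ and along a diagonal for $W_\pm$. The ends are harmless, because
$|\pi_n(z)|\leqslant(|z|+3)^n$, and $|W_\pm(z)|\leqslant\e^{N(\re V(z)+O(1))}$
for $\pm\im z\geqslant1$. Laplace's method gives two rules.
\begin{itemize}
\item[(L1)] If the height for $a_0$ is at most $c$ along the path, then for each
$\varepsilon>0$ the integral is $\lesssim\e^{N(c+\varepsilon)}$ in a
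neighbourhood of $a_0$.
\item[(L2)] Suppose the height for $a_0$ attains its maximum on the path only at
a nondegenerate saddle $z_0$, where the path passes from one descending sector to
the other. Let $z_0$ lie off $[-2,2]$ for $\pi_n$, and off the real axis for
$W_\pm$. Then $N^{-1}\ln|{\rm integral}|$ tends to the height of the saddle,
uniformly for $a$ near $a_0$. In particular the integral has no zeros there for
large $N$.
\end{itemize}
For (L2) note that near $z_0$ the function $\pi_n$ or $W_\pm$ has the form
$\e^{NG_N}$, where $\re G_N$ and $G_N'$ converge uniformly. So the Gaussian
approximation at the critical point of $G_N(z)-az$ holds uniformly. The rest of
the path is exponentially smaller by (L1).

For $a\neq0$ let
\begin{equation}\label{L}
L_E(a)=N\int_E^{\bar a\infty}\pi_n(z)\,\e^{-Nza}\,dz
=\e^{-NEa}\sum_{j=0}^n\frac{\pi_n^{(j)}(E)}{N^ja^{j+1}} .
\end{equation}
The differences $L_E-L_0$ are entire. Call $f$ \emph{admissible} if $f-L_0$ is
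entire. For $n=N$ the admissible functions are exactly those which come from
lifts by (\ref{bos}), since (\ref{bos}) determines the principal part of $f$.

\paragraph{The paths.}
Let $\gamma\leqslant1/3$. On the real axis $\widetilde U$ is then strictly
convex, its derivative being $V'/2$ on $[-2,2]$ and $g(u)$ at $x(u)$ for real
$|u|\geqslant1$. For $a\in\overline\Omega$ define $E(a)\in[-2,2]$ by
$V'(E(a))=2\re a$, and put
\begin{equation}\label{omega}
\omega(a)=h_a(E(a))=\min_{[-2,2]}h_a=\min_{\mathbb R}\widetilde h_a .
\end{equation}
For $|v|=1$ we have $E(g(v))=x(v)$, and so
\begin{equation}\label{bdry}
\omega(g(v))=\re\varphi(v)=\re\Theta(v)\qquad(|v|=1) .
\end{equation}

\begin{lemma}\label{paths}
Let $\gamma\leqslant1/3$ and $a\in\overline\Omega$.

{\rm(i)} The only possible local minimum of $h_a$ in $\mathbb C$ is $E(a)$. If
$a\in\partial\Omega$ there is none.

{\rm(ii)} If $\re a\geqslant0$, the restriction of $\widetilde h_a$ to the closed
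first quadrant has no local minimum.
\end{lemma}

\noindent\emph{Proof.}
A nonconstant harmonic function has no local minimum. At a critical point it has
a descending direction in every open half plane of directions. Thus if $g(v)=a$
and $|v|=1$, there are lower points arbitrarily near $v$ on both sides of the
unit circle. Together with strict convexity on $[-2,2]$ this gives (i).

For (ii) we need only inspect the two half axes. On the positive imaginary axis
the horizontal derivative of $\widetilde h_a$ is $-\re a$. This excludes a
minimum if $\re a>0$. If $\re a=0$, a minimum would by reflection be an interior
minimum of a harmonic function. On $[0,\infty)$ strict convexity leaves only the
point $E=E(a)$. Write $E=x(v)$ with $|v|=1$ and $\im v\geqslant0$. If
$a\neq g(v)$, then $E<2$ and the vertical derivative at $E$ is
$\im a-\pi\rho(E)<0$. If $a=g(v)$, there are lower points $u$ near $v$ with
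$|u|>1$. For $v\neq1,i$ their images $x(u)$ lie in the quadrant. For $v=1$ or
$v=i$ the number $a$ is real or imaginary, and we can reflect them into the
quadrant. \hfill$\square$

\medskip
A bounded component of a strict sublevel set contains a local minimum. For
$a\neq0$ the set $\{h_a<c\}$ meets each large circle in a single arc. So it has
just one unbounded component, which contains the end of the ray in direction
$\bar a$. In the same way, since $\widetilde h_a$ is dominated by
$\gamma\re z^4/4$, an unbounded component of $\{\widetilde h_a<c\}$ in the
quadrant contains the end of the ray $\arg z=\pi/4$. We draw three conclusions.

First, consider the admissible function
\begin{equation}
f_{\rm r}(a)=L_E(a)-N\sum_\pm\int_E^{\e^{\pm i\pi/4}\infty}
W_\pm(z)\,\e^{-Nza}\,dz .
\end{equation}
By (\ref{split}) it does not depend on $E$. (Laplace transforms of this kind
appear in \cite{BEH}.) For $a\in\partial\Omega$ with $\re a\geqslant0$ choose
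$E=E(a)$. By Lemma~\ref{paths} and its complex conjugate, all three paths can be
taken below the height $\omega(a)+\varepsilon$. Define $f_{\rm l}$ in the same
way with the angles $\pm3\pi/4$, so that
$f_{\rm l}(a)=(-1)^{n+1}f_{\rm r}(-a)$. Then (L1) and compactness give
\begin{equation}\label{halves}
f_{\rm r}\lesssim\e^{N\omega}\ \mbox{ on the right half of }\partial\Omega,\qquad
f_{\rm l}\lesssim\e^{N\omega}\ \mbox{ on the left half.}
\end{equation}

Second, these two functions do not match. The symmetries
$W_-(-z)=(-1)^nW_+(z)$ and $W_+(-\bar z)=(-1)^n\overline{W_+(z)}$ give
\begin{equation}\label{jump}
f_{\rm l}(a)-f_{\rm r}(a)=J(a)+(-1)^nJ(-a),\qquad
J(a)=N\int_{\e^{3i\pi/4}\infty}^{\e^{i\pi/4}\infty}W_+(z)\,\e^{-Nza}\,dz ,
\end{equation}
where $J$ is entire and $i^nJ$ is real on the imaginary axis. Let
$a=g(iy)=i\eta$ with $|y|\leqslant1$. The height at $u=it$, $t>0$, has the
derivative
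\begin{equation}\label{axis}
(\eta-t+\gamma t^3)(1+t^{-2}) .
\end{equation}
Except when $\gamma=1/3$ and $y=1$ we have $s>(3\gamma)^{-1/2}\geqslant1$. So
$x(is)$ is a saddle in the upper half plane, a nondegenerate minimum in the
vertical direction, and the height descends horizontally. By
Lemma~\ref{paths}(ii) the right descending sector is joined to
$\e^{i\pi/4}\infty$ below the height of the saddle. We add the mirror image of
this path and apply (L2):
\begin{equation}\label{J}
N^{-1}\ln\big|J(g(iy))\,\e^{-N\Theta(iy)}\big|\longrightarrow D(y) .
\end{equation}
This holds uniformly on $[-1,1]$ if $\gamma<1/3$, and locally uniformly on
$[-1,1)$ if $\gamma=1/3$. In the latter case $s(1)=1$, and
Lemma~\ref{paths}(ii) with (L1) still gives the upper bound uniformly on
$[-1,1]$.

Third, let $a_0=g(v_0)$ with $0<|v_0|<1$. Then $x(v_0)$ is a nondegenerate saddle
of $h_{a_0}$. Its two descending sectors lie in different components of
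$\{h_{a_0}<\re\varphi(v_0)\}$. Otherwise a loop through the saddle would enclose
an ascending sector, against the maximum principle for the subharmonic function
$h_{a_0}$. At most one of the two components is unbounded. At most one is
bounded, because a bounded one contains $E(a_0)$. So there is a path from
$E(a_0)$ over the saddle to infinity to which (L2) applies. We obtain
\begin{equation}\label{inner}
\re\varphi(v_0)>\omega(a_0),\qquad
N^{-1}\ln\big|L_{E(a_0)}(g(v))\big|\longrightarrow\re\varphi(v)
\ \mbox{ uniformly near }v_0 .
\end{equation}

\paragraph{The contour $\partial\Omega$.}
Still let $\gamma\leqslant1/3$. For admissible $f$ and $0\leqslant k\leqslant n$
put
\begin{equation}\label{ck}
c_k=\frac1{2\pi i}\oint_{|v|=\varrho}f(g(v))\,\e^{-N\Theta(v)}\,v^k\,dv ,
\qquad0<\varrho\leqslant1 .
\end{equation}
These numbers depend neither on $f$ nor on $\varrho$. Take $f=f_{\rm r}$ and
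$\varrho=1$. On the left half circle express $f_{\rm r}$ through $f_{\rm l}$ by
(\ref{jump}), and move the integral of the entire difference to the vertical
diameter. By (\ref{bdry}) and (\ref{halves}),
\begin{equation}\label{ckJ}
c_k-\frac{1+(-1)^{n+k}}{2\pi}\,i^k\int_{-1}^1J(g(iy))\,\e^{-N\Theta(iy)}\,y^k\,dy
\ \lesssim\ 1
\end{equation}
uniformly in $k$. With $\delta_+=\max\{\delta,0\}$ it follows from (\ref{J}) that
\begin{equation}\label{cup}
\max_k|c_k|\lesssim\e^{N\delta_+} .
\end{equation}

Suppose now that $\delta>0$. We show that $D$ attains its maximum only inside
$(0,1)$. The height $\re\varphi(is)$ has the derivative $s-1/s$ with respect to
$\eta$, which is positive for $|y|<1$, and $\Theta(iy)$ is even. Hence $D'(0)>0$,
and $D(y)>D(-y)$ for $y>0$. For $y=1$ the derivative (\ref{axis}) is nonpositive
on $[1,s]$, so $D(1)\leqslant0$. Thus all maxima lie in the interior of a compact
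interval contained in $(0,1)$. On this interval $i^nJ$ is real and, for large
$N$, has no zeros. The integrand of (\ref{ckJ}) therefore has constant phase
there, and the rest of the integral is exponentially smaller. Choosing
$k\in\{0,1\}$ with $n+k$ even, we get
\begin{equation}\label{clow}
\max\{|c_0|,|c_1|\}=\e^{N(\delta+o(1))}\qquad\mbox{if }\delta>0 .
\end{equation}

Now let $\gamma<1/3$, so that $g$ is injective on a disc of radius greater than
one. The function $\e^{N\Theta(v)}\sum_{k=0}^nc_kv^{-k-1}$ of $a=g(v)$ differs
from $L_0$ by a function holomorphic near $\overline\Omega$. By Runge's theorem
we may replace this difference by a polynomial, with an arbitrarily small error.
By (\ref{cup}) this gives an admissible $f_n$ with
\begin{equation}\label{fn}
f_n\lesssim\e^{N(\omega+\delta_+)}\qquad\mbox{on }\partial\Omega .
\end{equation}
Since $\omega(a)+E\re a\leqslant U(E)$, the function $f_N$ proves the upper bound
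in (\ref{rate}).

For the lower bound let $n=N$. Up to a constant factor, $\e^{-N\omega(a)}$ is at
most the sum of $\e^{N(E\re a-U(E))}$ over a grid of spacing $1/N$ in $[-2,2]$.
So (\ref{ck}) with $\varrho=1$ gives, for every lift and every $k$,
\[
|c_k|\leqslant{\rm const}\cdot N\max_{|E|\leqslant2}
\e^{-NU(E)}\,T(F,\partial\Omega,E) .
\]
If $\delta>0$ we use (\ref{clow}). Otherwise we use
$c_N=\e^NN!/N^N\geqslant1$. This proves Theorem~\ref{thm1}(a).

\paragraph{Arbitrary contours.}
The next lemma shows that a contour with small $T$ must enclose every place where
$\e^{NEa}L_E$ is large, and that it pins down $f$ there. The splitting in its
proof is Vitushkin's localization from the theory of analytic capacity.

\begin{lemma}\label{enclose}
Let $n=N$, $T=T(F,C,E)$ and ${\cal L}(a)=\e^{NEa}L_E(a)$. Suppose that the disc
$|a-a_0|\leqslant3r$ does not contain $0$, and that
$|{\cal L}|\geqslant M>28\,T/r$ on it. Then
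\begin{equation}\label{pin}
\big|f(a)\,\e^{NEa}-{\cal L}(a)\big|\leqslant2T/r
\qquad\mbox{for }|a-a_0|\leqslant r/2 .
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
By (\ref{L}), ${\cal L}$ is the principal part of $f\e^{NEa}$ at $0$. For $a$
inside $C$ the difference in (\ref{pin}) is therefore the Cauchy integral of
$f\e^{NEa}$ along $C$. So it is enough to show that the disc $|a-a_0|<r$ lies
inside $C$.

If it does not, the exterior of $C$ contains an arc $\Lambda$ of diameter at
least $r$ within $|a-a_0|\leqslant2r$. Let $\psi(a)=\psi_1/a+O(a^{-2})$ map the
complement of $\Lambda$ in the Riemann sphere conformally onto the unit disc.
Then $|\psi_1|$ is the logarithmic capacity of $\Lambda$, which is at least a
quarter of its diameter \cite{Ransford}. Let $\xi_1$ be the Cauchy integral of
$\psi/{\cal L}$ along $|a-a_0|=3r$, evaluated inside this circle. Then
$\xi=\psi/{\cal L}-\xi_1$ extends holomorphically to the whole complement of
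$\Lambda$ and vanishes at infinity. For $|a-a_0|\leqslant5r/2$ we have
$|\xi_1|\leqslant6/M$ and so $|\xi|\leqslant7/M$. By the maximum principle the
last bound holds everywhere off $\Lambda$.

The function $\xi$ is holomorphic on and inside $C$, and
${\cal L}\xi=O(a^{-2})$ at infinity. Hence
\[
\frac1{2\pi i}\oint_Cf\,\e^{NEa}\,\xi\,da
=\mathop{\rm Res}_{a=0}{\cal L}\xi
=-\frac1{2\pi i}\oint_{|a-a_0|=5r/2}(\psi-{\cal L}\xi_1)\,da=-\psi_1 .
\]
This gives $r/4\leqslant7T/M$, contrary to the assumption. \hfill$\square$

\medskip
Let $\gamma_c<\gamma\leqslant1/3$, so that $\delta>0$. Fix $\varrho<1$ with
$-\ln\varrho<\delta/2$. By (\ref{inner}) there is $\kappa>0$ with
$\re\varphi(v)\geqslant\omega(g(v))+3\kappa$ on $|v|=\varrho$. For each point
$a_0$ on the image of this circle put $E=E(a_0)$. Choose $r$ so small that on
$|a-a_0|\leqslant3r$ the limit (\ref{inner}) is uniform and
$|{\cal L}|\geqslant\e^{N(U(E)+2\kappa)}$ for large $N$. Finitely many of the
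discs of radius $r/2$ cover the curve. This selects finitely many energies,
independent of $N$ and $F$.

Suppose that for infinitely many $N$ some lift violates (\ref{lower}) at each of
these energies. Lemma~\ref{enclose} then gives $|f|\leqslant2|L_E|$ on each of
the small discs, and hence
\begin{equation}\label{false}
f(g(v))\lesssim\e^{N\re\varphi(v)}\qquad\mbox{on }|v|=\varrho .
\end{equation}
Inserting this in (\ref{ck}) we find
$c_k\lesssim\varrho^{-N}<\e^{N\delta/2}$, which contradicts (\ref{clow}).

Now let $1/3<\gamma\leqslant1$. Here two energies $\pm E$ suffice. Take
$a_0=i\eta$ with $\eta$ slightly larger than $1-\gamma$. The equation
$t-\gamma t^3=\eta$ has two simple roots $0<t_1<t_2<1$. They give nondegenerate
saddles $z_j=x(it_j)$ of $h=h_{a_0}$ on the negative imaginary axis. By
(\ref{axis}), going down this axis from $0$, the height falls until $z_2$, rises
until $z_1$, and then falls to $-\infty$. As $\eta\downarrow1-\gamma$ we have
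$z_2\to0$ and $h(z_2)\to U(0)$, while $h(z_1)$ tends to a larger, possibly
infinite, limit.

At $z=0$ the second horizontal derivative of $U$ is $(1-3\gamma)/2<0$, and it
stays negative nearby in the closed lower half plane. Fix a small $E>0$ and
$0<\kappa<U(0)-U(E)$. Then choose $\eta$ so close to $1-\gamma$ that
$h(z_1)>U(0)$, that $h(z_2)>U(E)+\kappa$, and that $h<h(z_2)$ on the two vertical
segments from $\pm E$ to $\pm E+z_2$.

Apply (L2) to the path from $\pm E$ to $0$ and down the imaginary axis. It shows
that $|L_{\pm E}|\geqslant\e^{NU(0)}$ near $a_0$ for large $N$. If (\ref{lower})
is violated at both $E$ and $-E$, Lemma~\ref{enclose} therefore applies to both,
and it gives
\[
L_{-E}(a_0)-L_E(a_0)\lesssim\e^{N(U(E)+\kappa)} .
\]
But the left side is $N\int_{-E}^E\pi_N(z)\e^{-Nza_0}dz$. We can take this
integral along the two vertical segments and the horizontal segment through
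$z_2$, on which $h$ is strictly concave. By (L2) its modulus is
$\e^{N(h(z_2)+o(1))}$. This contradiction completes the proof of
Theorem~\ref{thm1}.

\paragraph{The full supermatrix.}
Let $\gamma\leqslant1/3$. From $\varphi'=-x\,g'$ we get
\begin{equation}\label{phiGamma}
\varphi(v)=-1-\ln a-\Gamma(a),\qquad a=g(v) .
\end{equation}
Assume (\ref{MZ}). By the sub-mean value inequality,
$F_N\lesssim\e^{N\re\Str\Gamma}$ on $\Omega^{p+q}$. Setting all vectors but one
equal to zero in (\ref{lift}) shows that $F_N(\diag(a,0,\dots,0))$ is a lift for
$p=1$, $q=0$. By (\ref{phiGamma}) it satisfies (\ref{false}) for every
$\varrho<1$. We have seen that this is impossible for $\gamma>\gamma_c$.

For the converse let $\gamma\leqslant\gamma_c$. We first reduce the construction
to $p=q=1$. Let $s_\lambda(Q)$ be the Schur function with power sums $\Str Q^m$,
and write $\lambda=(\alpha_1,\dots,\alpha_d\,|\,\beta_1,\dots,\beta_d)$ in
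Frobenius notation \cite{Macdonald}. Since
$\Str(\Psi^\dagger\Psi)^m=\Tr(\Psi\Psi^\dagger)^m$, we have
$s_\lambda(\Psi^\dagger\Psi)=0$ if $\beta_1\geqslant N$. In the character
expansion of the right side of (\ref{lift}) the remaining
$s_\lambda(\Psi^\dagger\Psi)$ have the coefficients
$\langle s_\lambda(H)\rangle\prod_{(i,j)\in\lambda}N/(N+j-i)$. By
\cite[Theorem 3.1]{BOS} the average satisfies the Giambelli formula
$\langle s_\lambda\rangle=\det\langle s_{(\alpha_i|\beta_j)}\rangle$. So these
coefficients equal $\det(t_{\alpha_i\beta_j})$, where
\begin{equation}\label{t}
t_{\alpha\beta}=N^{\alpha+\beta+1}\,\frac{(N-1-\beta)!}{(N+\alpha)!}\,
\big\langle s_{(\alpha|\beta)}(H)\big\rangle,\qquad\beta<N .
\end{equation}
Put
\[
F^{(0)}(a,b)=1+(b-a)\sum_{\alpha\geqslant0,\ 0\leqslant\beta<N}
t_{\alpha\beta}\,b^\alpha(-a)^\beta .
\]
Let $F^{(1)}$ be any entire function with
\begin{equation}\label{cond}
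F^{(1)}(b,b)=1,\qquad F^{(1)}\equiv F^{(0)}\pmod{a^N} .
\end{equation}
Its expansion of the same form extends (\ref{t}) to all $\beta\geqslant0$, and
\begin{equation}
F(Q)=\sum_\lambda\det(t_{\alpha_i\beta_j})\,s_\lambda(Q)
\end{equation}
is a lift for all $p$ and $q$. The series is entire, because only
$d\leqslant\max\{p,q\}$ contributes, the $t_{\alpha\beta}$ decay faster than any
exponential, and the hook functions $s_{(\alpha|\beta)}(Q)$ grow at most
exponentially on compact sets. For $p=q$ and diagonal $Q$, the determinant form
of the coefficients gives \cite[Proposition 2.2]{BOS}
\begin{equation}\label{cauchy}
F(Q)=\det\Big(\frac{F^{(1)}(a_i,b_j)}{b_j-a_i}\Big)\Big/
\det\Big(\frac1{b_j-a_i}\Big) .
\end{equation}

Next we express $F^{(0)}$ through orthogonal polynomials. Let $(\cdot,\cdot)$ be
the bilinear scalar product with weight $\e^{-NV}$, let
$\hat\pi_n=\pi_n/\sqrt{\nu_n}$, and let $\Pi$ be the orthogonal projection onto
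polynomials of degree less than $N$. Write $s_{(\alpha|\beta)}$ as a quotient of
alternants. Andr\'eief's identity turns its average into a quotient of two
determinants of moments, and Cramer's rule gives
\[
\Pi z^{N+\alpha}=\sum_{\beta<N}(-1)^\beta
\big\langle s_{(\alpha|\beta)}(H)\big\rangle\,z^{N-1-\beta} .
\]
Let ${\cal B}$ be the linear map $z^j\mapsto j!\,N^{-j}a^{-j-1}$, so that
${\cal B}\pi_n=L_0$, and put $e_b(z)=\e^{Nbz}$. Summing the exponential series we
obtain
\[
{\cal B}\,\Pi e_b=\sum_{j<N}\frac{b^j}{a^{j+1}}
+\Big(\frac ba\Big)^N\frac{F^{(0)}-1}{b-a}
=\frac{1-(b/a)^NF^{(0)}}{a-b} .
\]
For a polynomial $P$ one has $a\,{\cal B}P=P(0)+N^{-1}{\cal B}P'$. So the
principal part of $(b/a)^NF^{(0)}$ at $a=0$ is
\[
{\cal B}\,(b-N^{-1}\partial_z)\,\Pi e_b
=N^{-1}{\cal B}\,\Pi\,\partial_z(1-\Pi)e_b .
\]
Integration by parts replaces $N^{-1}\partial_z$ on the right by multiplication
with the cubic polynomial $V'$. Hence, with $f_j$ from (\ref{fn}), the function
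\begin{equation}
S(a,b)=\sum_{j<N\leqslant k\leqslant j+3}(V'\hat\pi_j,\hat\pi_k)\,
(\hat\pi_k,e_b)\,\frac{f_j(a)}{\sqrt{\nu_j}}
\end{equation}
has the same principal part at $a=0$ as $(b/a)^NF^{(0)}$.

This sum has six terms, and $(V'\hat\pi_j,\hat\pi_k)$ is bounded because the
recurrence coefficients are. From
$\pi_k\e^{-NV}\lesssim\e^{-N(\ell+\widetilde U)}$ and (\ref{omega}) we get
$(\hat\pi_k,e_b)\lesssim\e^{-N(\ell/2+\omega(b))}$ for $b\in\partial\Omega$.
Since $\delta_+=0$ in (\ref{fn}),
\begin{equation}\label{Sbound}
S(a,b)\lesssim\e^{N(\omega(a)-\omega(b))}\qquad
\mbox{on }\partial\Omega\times\partial\Omega .
\end{equation}

The pole of $f_j$ has order at most $N$, and $(\hat\pi_k,e_b)$ vanishes to order
at least $N$ at $b=0$. Therefore $(a/b)^NS=F^{(0)}-a^NY$ with an entire function
$Y(a,b)$. In particular $1-S(b,b)=b^NY(b,b)$. It remains to restore the first
condition in (\ref{cond}). Put $\theta=\Theta\circ g^{-1}$, and approximate
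$(\e^{N(\theta(a)-\theta(b))}-1)/(a-b)$ by polynomials on
$\overline\Omega\times\overline\Omega$. By (\ref{bdry}) this gives a polynomial
$X(a,b)$ with $X(b,b)=1$ which obeys the bound (\ref{Sbound}). Define
\begin{align*}
F^{(1)}(a,b)&=(a/b)^N\big[S(a,b)+(1-S(b,b))X(a,b)\big]\\
&=F^{(0)}(a,b)-a^N\big[Y(a,b)-Y(b,b)X(a,b)\big] .
\end{align*}
The second line shows that (\ref{cond}) holds. The first line, with
(\ref{bdry}), (\ref{phiGamma}) and (\ref{Sbound}), shows that
$F^{(1)}(a,b)\,\e^{N(\Gamma(a)-\Gamma(b))}\lesssim1$ on
$\partial\Omega\times\partial\Omega$. By the maximum principle this holds on all
of $\overline\Omega\times\overline\Omega$.

For $p=q$ it now follows from (\ref{cauchy}) that $F\e^{-N\Str\Gamma}$,
multiplied by the Vandermonde determinants of the $a_i$ and of the $b_j$, is
$\lesssim1$. Each point of $\Omega^{2p}$ is the centre of a small polydisc whose
distinguished boundary avoids the zeros of these determinants. So Cauchy's
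formula removes them, and
\begin{equation}
\psi_N=N^{-1}\ln|F(Q)|-\re\Str\Gamma(Q)\leqslant o(1)
\end{equation}
locally uniformly. Setting surplus entries equal to zero gives the same bound for
$p\neq q$. The functions $\psi_N$ are subharmonic on the connected set
$\Omega^{p+q}$, and $\psi_N(0)=0$. By the compactness theorem for subharmonic
functions \cite[Theorem 4.1.9]{Hormander}, every subsequence has a further
subsequence which converges in $L^1_{\rm loc}$ to a subharmonic function
$\psi\leqslant0$ with $\psi(0)\geqslant0$. The maximum principle forces $\psi=0$.
This is (\ref{MZ}), and Theorem~\ref{thm2} is proved.

\end{document}
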